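# A Data-Rate Theorem for Attack Detection in Linear Gaussian Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits the subsystems of an interconnected linear system must exchange to detect the attacks that a centralized chi-squared detector detects. We assume nondegenerate Gaussian noise, linearly independent sensors, an unknown initial state, and arbitrary deterministic attacks on the state. The subsystems know the model and share a random seed. For a fixed system, a horizon $T$, and $b$ bits, with $b$ between a constant and $T$, we show that the optimal worst-case sensitivity is of order $\sqrt T\,(T/b)^{\gamma}$, compared with $\sqrt T$ for the centralized detector. The exponent depends on the size $q$ of the largest unit-circle Jordan block in the dynamics that are observable both from one subsystem and from the others: $\gamma=0$ if $q=0$, and $\gamma=\frac12-\frac1{4q+1}$ otherwise. Thus, centralized sensitivity up to a constant factor needs only a bounded number of bits if $q=0$, even for unstable systems, and needs a positive bit rate if $q\ge1$. For systems without unit-circle eigenvalues, we also find the exact asymptotic loss at zero rate.

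## I. Introduction

An attack on a large system, such as a power grid, leaves its trace in measurements held by different operators. Anguluri, Katewa, and Pasqualetti [1] compare a centralized detector, which pools these measurements, with a decentralized one, in which each subsystem knows only its own dynamics and reports one alarm bit. They show that either detector can be the better one for a given attack. They also note that their local detectors cannot see attacks that enter along the interconnection.

This decentralized detector lacks both the global model and the global data. A model can be distributed once, whereas data must be sent for as long as the system runs. We therefore give the model to every subsystem, and ask how much data must still be exchanged to catch every attack that the centralized detector catches. The answer differs from the data-rate theorems of control [4], [5], where the required rate is set by the unstable eigenvalues. Here the order of the cost is set by eigenvalues on the unit circle.

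**Related work:** The distributed monitors in [2] exchange real-valued signals, and [3] studies a chi-squared detector that receives projected or noisy measurements from its neighbors. These works analyze particular architectures and impose no bit budget. Testing between fixed distributions under a rate constraint goes back to [6], and it is known from [7] that zero-rate error exponents are attained by tests of the marginals.

The closest results are the minimax rates for distributed detection of a Gaussian mean [8]–[10]. In particular, [9] obtains sharp rates by combining local chi-squared tests with random projections. In those works all parties observe the same signal in independent white noise. In our problem they observe different signals, their noises are correlated through the dynamics, and the initial state is an unbounded nuisance parameter. The correlation is what produces the exponents below.

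Our lower bounds rest on an inequality of Hadar, Liu, Polyanskiy, and Shayevitz [11] for testing correlation (see also [12]), and on their idea of shifting a correlation with common randomness. We also use random Fourier features [13], dithered modulo quantization [14], and the standard method of random alternatives [15].

**Main contributions:** Under the assumptions of Section II, we prove three results. First, for every horizon and every budget above a constant, we characterize the optimal sensitivity in terms of principal angles, up to factors that depend only on the number of subsystems and the error probabilities. The lower bound covers all interactive protocols, and the upper bound needs no interaction. Second, for a fixed system, we evaluate these angles and obtain the order $\sqrt T(T/b)^\gamma$. Third, when no eigenvalue lies on the unit circle, we compute the exact asymptotic loss with respect to the centralized detector when $b\to\infty$ and $b=o(T)$.

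**Paper organization:** Section II states the problem. Section III treats a finite horizon, and Section IV treats long horizons. Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

**Mathematical notation:** We write $X^\top$, $X^*$, $X^+$, and $\|X\|_F$ for the transpose, conjugate transpose, pseudoinverse, and Frobenius norm of $X$, and $\succeq$ for the semidefinite order. Vectors and finite sequences carry the Euclidean norm. The standard normal distribution function is $\Phi$. The total variation distance between $\mathcal N(0,K)$ and $\mathcal N(0,K')$ is $\mathrm{TV}(K,K')$. We write $f\lesssim g$ if $f\le cg$, where $c$ may depend on the system and the error probabilities, but not on the horizon, the budget, or any running index. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

## II. Problem setup and preliminary notions

As in [1], we consider $N\ge2$ subsystems with joint state $x=(x_1,\dots,x_N)\in\mathbb R^n$ and dynamics

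$$x(k+1)=Ax(k)+B^au^a(k)+w(k),\qquad y_i(k)=C_ix_i(k)+v_i(k).$$

Here $y_i\in\mathbb R^{r_i}$ with $r_i\ge1$. Let $r=\sum_ir_i$ and $C=\mathrm{blkdiag}(C_1,\dots,C_N)$. The following assumptions hold throughout.

- The noises $w$ and $v$ are independent, white, zero-mean, and Gaussian, with positive definite covariances $\Sigma_w$ and $\Sigma_v$.
- The matrix $C$ has full row rank.
- The initial state and the attack are deterministic and unknown. Since $B^a$ is also unknown, $B^au^a$ can be any sequence in $\mathbb R^n$.

Fix a horizon $T>n$. Let $Y_i$ stack $y_i(1),\dots,y_i(T)$, and let $Y$ stack $Y_1,\dots,Y_N$. Then

$$Y=\mathcal Ox(0)+m+\nu,\qquad \nu\sim\mathcal N(0,\Sigma),$$

where $\mathcal O$ is the observability matrix, with row blocks $\mathcal O_i$, and $m$ is the response to the attack. Because $C$ has full row rank, $m$ can be any vector in $\mathbb R^{rT}$.

Let the $p$ rows of $N_c$ be a basis of the left null space of $\mathcal O$, so that $rT-n\le p\le rT$. Define

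$$L=[L_1\ \cdots\ L_N]=(N_c\Sigma N_c^\top)^{-1/2}N_c .$$

Then $\ker L=\mathrm{Im}\,\mathcal O$, and

$$Z=LY=\sum_iL_iY_i\sim\mathcal N(\mu,I_p),\qquad\mu=Lm.$$

The centralized detector of [1] thresholds $\|Z\|^2$. Its detection probability is an increasing function of the noncentrality parameter $\lambda_c=\|\mu\|^2$.

In a *$b$-bit detector*, the subsystems know the model and share a random seed that is independent of the noise. They broadcast at most $b$ bits in total, one at a time. The seed and the earlier bits determine which subsystem $i$ speaks next, and its bit is a function of these and of $Y_i$. The decision is a function of the seed and the bits. The detector is *noninteractive* if no message depends on earlier ones. For instance, the decentralized detector of [1] is a noninteractive $N$-bit detector.

Fix $0<\alpha<\delta<1$. A detector has *sensitivity* $\lambda$ if, for every $x(0)$, its false alarm probability is at most $\alpha$ and it detects every attack with $\lambda_c\ge\lambda$ with probability at least $\delta$. We study

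$$\lambda^*(T,b)=\inf\{\lambda:\text{some $b$-bit detector has sensitivity }\lambda\}.$$

Let $\lambda_c^*(T)$ be the least sensitivity of the centralized detector. By the central limit theorem,

$$\lambda_c^*(T)\sim z\sqrt{2rT},\qquad z=\Phi^{-1}(\delta)-\Phi^{-1}(\alpha).\tag{1}$$

**Remark 1** ***(Random seed)*** The attack does not depend on the seed. This requires no secrecy, because the seed can be drawn publicly after time $T$. $\square$

## III. Detectors with limited communication

In this section we identify what each subsystem can test alone, and show how to test the remainder jointly.

### A. Local and joint tests

Let $\mathcal W_i=\mathrm{Im}\,L_i$, $d_i=\dim\mathcal W_i$, and $\mathcal W_{-i}=\sum_{l\ne i}\mathcal W_l$. Subsystem $i$ can compute the projection of $Z$ onto $\mathcal W_{-i}^\perp$ by itself. The quadratic form $u\mapsto\mathrm{dist}^2(u,\mathcal W_{-i})$ on $\mathcal W_i$ has orthonormal eigenvectors $u_{ij}$ with eigenvalues

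$$0\le s_{i1}\le\dots\le s_{id_i}\le1 .$$

These are squared sines of principal angles. For an attack with $\mu$ parallel to $u_{ij}$, subsystem $i$ sees the fraction $s_{ij}$ of $\lambda_c$. Directions with small $s_{ij}$ are better tested jointly, at the following cost.

**Lemma 3.1** ***(Joint test on a subspace)*** For each $\eta\in(0,1)$ there are constants $b_1$ and $c$, depending only on $N$ and $\eta$, with the following property. Let $\Pi$ be an orthogonal projection in $\mathbb R^p$ of rank $k\ge1$, and let $b\ge b_1$. Then some noninteractive $b$-bit detector has, for every $x(0)$, false alarm probability at most $\eta$, and detection probability at least $1-\eta$ whenever

$$\|\Pi\mu\|^2\ge c\,\big(\sqrt k+k/\sqrt b\big).$$

### B. Optimal sensitivity

With the convention $0^{-2}=\infty$, define

$$\Omega_i(k)=\Big(\sum_{j>k}s_{ij}^{-2}\Big)^{1/2},\qquad\Psi_i(b)=\min_{0\le k\le d_i}\Big\{\frac k{\sqrt b}+\Omega_i(k)\Big\}.$$

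The two terms in $\Psi_i$ correspond to testing the $k$ least visible directions jointly and the others locally. The next result shows that no protocol improves on this strategy by more than a constant factor.

**Theorem 3.2** ***(Finite-horizon sensitivity)*** There are positive constants $b_0,c_1,c_2$, depending only on $N,\alpha,\delta$, such that for all $T>n$ and $b\ge b_0$,

$$c_1\Big(\sqrt p+\max_i\Psi_i(b)\Big)\le\lambda^*(T,b)\le c_2\Big(\sqrt p+\max_i\Psi_i(b)\Big).$$

The upper bound is attained by a noninteractive detector. The lower bound holds for every $b\ge1$.

## IV. Comparison with the centralized detector over long horizons

We now fix the system and let $T$ grow. Let $C_{[i]}$ consist of the rows of $C$ that belong to subsystem $i$, and $C_{[-i]}$ of the other rows. Let $\mathcal U_i$ and $\mathcal U_{-i}$ be the unobservable subspaces of $(A,C_{[i]})$ and $(A,C_{[-i]})$. The matrix $A$ induces a map

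$$\bar A_i\quad\text{on}\quad\mathbb R^n/(\mathcal U_i+\mathcal U_{-i}).$$

It describes the part of the state that is observable from subsystem $i$ and also from the rest of the network. We call its eigenvalues *shared modes*. Let $q_i$ be the largest size of a Jordan block of $\bar A_i$ with an eigenvalue of modulus one, and set $q_i=0$ if there is none. Let $q=\max_iq_i$.

**Lemma 4.1** ***(Principal angles and shared modes)*** For $2n<j\le d_i$, we have $s_{ij}\asymp(j/T)^{2q_i}$.

Together with Theorem 3.2, this gives our main result.

**Theorem 4.2** ***(Data-rate theorem)*** Let $\gamma=0$ if $q=0$, and $\gamma=\frac12-\frac1{4q+1}$ if $q\ge1$. For all $T>n$ and $b\ge b_0$,

$$\lambda^*(T,b)\asymp\sqrt T\,\max\{1,T/b\}^{\gamma}.$$

In particular, if $q=0$, then $b_0$ bits attain the centralized sensitivity up to a constant factor. If $q\ge1$, budgets $b_T\ge b_0$ do so if and only if $b_T\gtrsim T$.

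**Remark 2** ***(System theoretic interpretation)*** A shared unit-circle mode adds a large common fluctuation to the outputs of two groups of sensors. The centralized detector cancels it by comparing the groups, while each group alone finds an attack at nearby frequencies buried in it. Unstable modes do not have this effect. Since the initial state is free, they can be solved backward in time, and in that direction they are stable. $\square$

When $A$ has no eigenvalue on the unit circle, the constant factor can also be found. Define

$$S(\omega)=C(e^{\jmath\omega}I-A)^{-1}\Sigma_w\big[C(e^{\jmath\omega}I-A)^{-1}\big]^*+\Sigma_v,$$

and, with $H_i$ ranging over Hermitian $r_i\times r_i$ matrices,

$$h(\omega)=\min\big\{\mathrm{tr}\big[(HS(\omega))^2\big]:\ H=\mathrm{blkdiag}(H_1,\dots,H_N)\succeq S(\omega)^{-1}\big\}.\tag{2}$$

**Theorem 4.3** ***(Exact loss at zero rate)*** Assume that $A$ has no eigenvalue of modulus one, and let

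$$\rho=\Big(\frac1{2\pi r}\int_0^{2\pi}h(\omega)\,d\omega\Big)^{1/2}.$$

(i) For every $\epsilon>0$ there is a fixed $b$ such that $\limsup_{T\to\infty}\lambda^*(T,b)/\lambda_c^*(T)\le\rho+\epsilon$.

(ii) If $b_T=o(T)$, then $\liminf_{T\to\infty}\lambda^*(T,b_T)/\lambda_c^*(T)\ge\rho$.

(iii) We have $\rho\ge1$, with equality if and only if $S(\omega)$ is block diagonal for every $\omega$.

Hence the ratio of sensitivities tends to $\rho$ whenever $b_T\to\infty$ and $b_T=o(T)$. The limit does not depend on $\alpha$ or $\delta$.

## V. Examples

Let $\zeta$ be a simple eigenvalue of $A$ with eigenvector $e$. It is an eigenvalue of $\bar A_i$ exactly when $e$ lies outside the complexification of $\mathcal U_i+\mathcal U_{-i}$. The spectral projector onto $e$ preserves both complexified subspaces, so this holds exactly when $e$ lies in neither of them. Thus a simple mode is shared if and only if $C_{[i]}e\ne0$ for at least two indices $i$.

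*(Power networks)* Consider sampled linear swing dynamics on a connected undirected network with positive inertias and dampings, under the assumptions of Section II. The only eigenvalue on the unit circle is $1$. It is simple, and its eigenvector is a uniform shift of the rotor angles. If two areas each measure an absolute rotor angle, then $q=1$ and

$$\lambda^*(T,b)\asymp T^{4/5}\,b^{-3/10},\qquad b_0\le b\le T.$$

If only frequencies and angle differences are measured, then $q=0$. A bounded number of bits then matches the centralized detector with the same sensors, up to a constant factor.

*(Stable, marginal, and unstable dynamics)* Take two scalar subsystems with $C=I$ and

$$A=\begin{bmatrix}a-\frac14&\frac14\\[2pt] \frac14&a-\frac14\end{bmatrix},\qquad0<a<\tfrac32 .$$

Both modes, $a$ and $a-\frac12$, are shared. Sensitivity of order $\sqrt T$ needs a bounded number of bits for $a<1$ and for $a>1$, and order $T$ bits for $a=1$.

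Every value $q\ge2$ also occurs. Take $C=I$, let $A$ be the companion matrix of $(\zeta-1)^q$ with ones on the superdiagonal, and split the states into two groups. Each coordinate then observes the whole state, so $\bar A_i=A$.

*(Two scalar outputs)* In Theorem 4.3, let $N=r=2$, and let $\kappa=|S_{12}|/\sqrt{S_{11}S_{22}}$. A diagonal change of variables in (2) gives $S$ a unit diagonal and off-diagonal entries $\kappa$. By symmetry and strict convexity, the minimizer is $I/(1-\kappa)$. Therefore

$$\rho^2=\frac1{2\pi}\int_0^{2\pi}\frac{1+\kappa(\omega)^2}{(1-\kappa(\omega))^2}\,d\omega .$$

## VI. Conclusion

For subsystems that know the global model and share a seed, we determined the order of the trade-off between communication and worst-case sensitivity. It depends on a single integer, the size of the largest shared Jordan block on the unit circle. For systems without unit-circle eigenvalues, we also determined the exact zero-rate loss. We have not treated restricted attack channels, detectors without a common seed, or the sharp dependence on $N$.

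## APPENDIX

For a given detector and $K\succeq0$, let $\pi_t(K)$ be its alarm probability when the data have law $\mathcal N(0,K+t^2\mathcal O\mathcal O^\top)$. The lower bounds use Lemmas A.1–A.3, which are proved at the end.

### Proof of Lemma 3.1

Let $M$ be the least power of two with $M\ge2N$, and let $\ell=\lfloor b/(N\log_2M)\rfloor$. The following step is repeated $\ell$ times with independent randomness.

The seed provides $g\sim\mathcal N(0,\Pi/k)$ and independent dithers $\phi_i$, uniform on $[0,2\pi/M)$. Subsystem $i$ rounds $g^\top L_iY_i+\phi_i$ to the nearest point $2\pi t_i/M$ with $t_i\in\mathbb Z$, and sends $t_i$ modulo $M$. Then

$$2\pi t_i/M-\phi_i=g^\top L_iY_i+e_i,$$

where, given $(g,Y)$, the errors $e_i$ are independent and uniform on $[-\pi/M,\pi/M]$. The messages and the seed therefore determine $\cos(g^\top Z+\sum_ie_i)$. Given $Y$, this variable has mean $\chi e^{-V/2}$, where

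$$V=\frac{\|\Pi Z\|^2}k,\qquad\chi=\Big(\frac{\sin(\pi/M)}{\pi/M}\Big)^N\ge1-\frac{N\pi^2}{6M^2}\ge\frac12 .$$

Let $\Theta$ be the average of the $\ell$ cosines, divided by $\chi$. Its conditional variance is at most $4/\ell$. Hence $|\Theta-e^{-V/2}|\le\epsilon:=\sqrt{8/(\eta\ell)}$ with probability at least $1-\eta/2$.

Put $\theta=\|\Pi\mu\|^2/k$. Then $V$ has mean $1+\theta$ and variance $(2+4\theta)/k$. Let $v_0=1+2/\sqrt{\eta k}$, and raise an alarm if $\Theta<e^{-v_0/2}-\epsilon$. Without an attack, Chebyshev's inequality gives $\Pr[V>v_0]\le\eta/2$. So the false alarm probability is at most $\eta$.

Since $v_0\le1+2/\sqrt\eta$, we can choose $b_1$ so that $6\epsilon\le e^{-v_0/2}$. Define $v_1$ by $e^{-v_1/2}=e^{-v_0/2}-3\epsilon$, so that $v_1-v_0\le12\epsilon e^{v_0/2}$. An alarm is raised if $V\ge v_1$ and $|\Theta-e^{-V/2}|\le\epsilon$. If $\theta\ge c(k^{-1/2}+b^{-1/2})$ with $c$ large enough, then $\theta\ge2(v_1-1)$ and

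$$\Pr[V<v_1]\le\frac{4(2+4\theta)}{k\theta^2}\le\frac\eta2 .\qquad\blacksquare$$

### Proof of Theorem 3.2

Let $u_{ij}'$ be the projection of $u_{ij}$ onto $\mathcal W_{-i}$, and let $f_{ij}=u_{ij}-u'_{ij}$. By the definition of the $u_{ij}$,

$$f_{ij}\perp\mathcal W_{-i},\qquad f_{ij}^\top f_{il}=f_{ij}^\top u_{il}=s_{ij}\mathbf 1\{j=l\}.\tag{3}$$

*Step 1 (upper bound):* Let $\eta=\min\{\alpha,1-\delta\}/(N+1)$. Let $k_i$ attain $\Psi_i(b)$, and write $\Omega_i=\Omega_i(k_i)$, which is finite. Subsystem $i$ computes

$$\Lambda_i=\sum_{j>k_i}\Big[\big(f_{ij}^\top L_iY_i/s_{ij}\big)^2-1/s_{ij}\Big].$$

By (3), the variables $f_{ij}^\top L_iY_i/s_{ij}=f_{ij}^\top Z/s_{ij}$ are independent across $j$, with laws $\mathcal N(u_{ij}^\top L_im_i,\,1/s_{ij})$. Thus $\Lambda_i$ has mean

$$\theta_i=\sum_{j>k_i}(u_{ij}^\top L_im_i)^2,$$

and, since $1/s_{ij}\le\Omega_i$ for $j>k_i$, variance at most $2\Omega_i^2+4\Omega_i\theta_i$. Subsystem $i$ sends an alarm bit if $\Lambda_i>\Omega_i\sqrt{2/\eta}$. By Chebyshev's inequality, this has probability at most $\eta$ without an attack. It has probability at least $1-\eta$ if $\theta_i>c'\Omega_i$, where $c'$ depends only on $\eta$.

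Let $\Pi$ project onto the span of all $u_{ij}$ with $j\le k_i$. Its rank $k$ is at most $\min\{p,\sum_ik_i\}$. If $k\ge1$, run the test of Lemma 3.1 with the remaining $b-N\ge b/2$ bits. Raise an alarm if any of the tests does. The false alarm probability is at most $\alpha$.

Since $\mu=\sum_iL_im_i$, we have $\|(I-\Pi)\mu\|\le\sum_i\sqrt{\theta_i}$. Hence

$$\lambda_c\le\|\Pi\mu\|^2+N\sum_i\theta_i .$$

So if $\lambda_c>c\,(\sqrt k+k\sqrt{2/b})+Nc'\sum_i\Omega_i$, at least one test detects the attack with probability $1-\eta\ge\delta$. This threshold is at most a constant times $\sqrt p+\max_i\Psi_i(b)$.

*Step 2 (weights for the lower bound):* Fix $i$ and drop it from the notation. We claim that there are numbers $\epsilon_j$ with

$$0\le\epsilon_j\le b^{-1/2},\qquad\sum_js_j^2\epsilon_j^2\le1,\qquad\sum_j\epsilon_j\ge\tfrac12\Psi(b).\tag{4}$$

If $\sum_js_j^2\le b$, take $\epsilon_j=b^{-1/2}$ for all $j$. Their sum is $d/\sqrt b\ge\Psi(b)$.

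Otherwise, take $\epsilon_j=\min\{b^{-1/2},\tau s_j^{-2}\}$, with $\tau>0$ chosen so that $\sum_js_j^2\epsilon_j^2=1$. The indices with $\epsilon_j=b^{-1/2}$ form an initial segment $1,\dots,k$, so $k/\sqrt b\le\sum_j\epsilon_j$. The other indices give $\tau^2\Omega(k)^2\le1$. Also, $s_j^2\epsilon_j\le\tau$ gives $1\le\tau\sum_j\epsilon_j$. Hence $\Omega(k)\le\sum_j\epsilon_j$, which proves (4).

*Step 3 (an attack hidden in the correlation):* Suppose that a $b$-bit detector has sensitivity $\lambda$, and let $\beta=\delta-\alpha$. Choose a matrix $F$ supported on the rows of subsystem $i$, and a matrix $F'$ supported on the other rows, whose columns satisfy

$$LF_j=\tfrac12(\sqrt b\,\epsilon_j)^{1/2}u_j,\qquad LF'_j=\tfrac12(\sqrt b\,\epsilon_j)^{1/2}u'_j .$$

This is possible because $u_j\in\mathcal W_i$ and $u_j'\in\mathcal W_{-i}$. The matrix $G=FF^\top+F'F'^\top$ satisfies $LGL^\top\preceq I/2$. Define

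$$K_0=G+L^+(I-LGL^\top)(L^+)^\top,\qquad K_1=K_0+\frac\beta{2\sqrt b}(FF'^\top+F'F^\top).$$

Lemma A.2 gives $|\pi_t(K_1)-\pi_t(K_0)|\le\beta/2$. Further, $LK_0L^\top=I$ and $LK_1L^\top=I+E-\Delta$, where

$$E=\frac\beta{16}\sum_j\epsilon_j(u_j+u_j')(u_j+u_j')^\top,\qquad\Delta=\frac\beta{16}\sum_j\epsilon_jf_jf_j^\top .$$

By (3) and (4), $\|\Delta\|_F\le\beta/16$. Since $\|u_j+u_j'\|\ge1$, we also have $\mathrm{tr}\,E\ge\beta\Psi(b)/32$. Adding independent noise does not increase total variation, so Lemma A.3(i) gives

$$\mathrm{TV}(I+E-\Delta,\,I+E)\le\mathrm{TV}(I-\Delta,\,I)\le\beta/32 .$$

For $\mu\sim\mathcal N(0,E)$, Lemma A.1 now yields

$$\delta-\Pr[\|\mu\|^2<\lambda]-\beta/32\le\alpha+\beta/2 .$$

Thus $\Pr[\|\mu\|^2<\lambda]\ge\beta/4$, and Lemma A.3(ii) gives $\lambda\ge\beta^3\Psi(b)/(512e)$.

*Step 4 (the term $\sqrt p$):* Apply both parts of Lemma A.1 with $K=\Sigma$ and $E=\beta p^{-1/2}I$. Since $\mathrm{TV}(I,I+E)\le\beta/2$, we obtain $\Pr[\|\mu\|^2<\lambda]\ge\beta/2$. Lemma A.3(ii) gives $\lambda\ge\beta^3\sqrt p/(4e)$. Together with Step 3, this proves the lower bound. $\blacksquare$

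### Proof of Lemma 4.1

*Step 1 (variational form):* For a sequence $x(0),\dots,x(T)$, let $Dx(k)=x(k+1)-Ax(k)$ for $0\le k<T$. Output sequences are taken over $1\le k\le T$.

Write $\nu=\mathcal G\xi$, where $\xi$ stacks the whitened process and measurement noises. The matrix $L\mathcal G$ has orthonormal rows. So $\|Lm\|^2$ is the least $\|\xi\|^2$ with $L\mathcal G\xi=Lm$, that is, with $m-\mathcal G\xi\in\mathrm{Im}\,\mathcal O$. Because $\Sigma_w$ and $\Sigma_v$ are positive definite,

$$\|Lm\|^2\asymp\min_x\{\|Dx\|^2+\|m-Cx\|^2\}.$$

Setting the blocks of $m$ other than $m_i$ to zero, or minimizing over them, gives

$$\begin{aligned}\|L_im_i\|^2&\asymp J(m_i):=\min_x\{\|Dx\|^2+\|m_i-C_{[i]}x\|^2+\|C_{[-i]}x\|^2\},\\ \mathrm{dist}^2(L_im_i,\mathcal W_{-i})&\asymp J_0(m_i):=\min_x\{\|Dx\|^2+\|m_i-C_{[i]}x\|^2\}.\end{aligned}$$

Passing to the quotient by $\mathcal U_i\cap\mathcal U_{-i}$ changes none of $J$, $J_0$, and $\bar A_i$. Indeed, any sequence in the quotient can be lifted recursively so that $Dx(k)$ is orthogonal to this subspace. We may therefore assume that $\mathcal U_i\cap\mathcal U_{-i}=\{0\}$. Let $\bar x$ denote the image of $x$ in $\mathbb R^n/(\mathcal U_i+\mathcal U_{-i})$, with the quotient norm.

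*Step 2 (lower bound):* For $u\in\mathcal W_i$, let $m_i=L_i^+u$, and let $x$ be the least-norm minimizer in $J_0(m_i)$. Then $x$ is linear in $u$. Decompose it pointwise as $x=x^1+x^2+x^3$, with $x^1\in\mathcal U_i$, $x^2\in\mathcal U_{-i}$, and $x^3$ orthogonal to both. Note that $\|x^3\|=\|\bar x\|$.

The two subspaces are $A$-invariant and intersect trivially, so

$$\|Dx^2\|\lesssim\|Dx^1+Dx^2\|\lesssim\|Dx\|+\|\bar x\|.$$

Also, $C_{[-i]}x^2=0$ and $C_{[i]}x^2=C_{[i]}(x-x^3)$. Using $x^2$ as a candidate in $J$ gives

$$J(m_i)\lesssim J_0(m_i)+\|\bar x\|^2.\tag{5}$$

Split $\bar x$ into its stable, unstable, and unit-circle parts with respect to $\bar A_i$, and fix an integer $\ell\ge1$. Require the stable part to vanish at time $0$, the unstable part at time $T$, and the unit-circle part at all multiples of $\ell$. These are at most $n(T/\ell+1)$ linear conditions on $u$.

Now solve $\bar x(k+1)=\bar A_i\bar x(k)+\overline{Dx}(k)$ from these zero values. The stable part is solved forward and the unstable part backward, and both are convolutions with summable kernels. The unit-circle part, if present, is solved forward on each interval of length $\ell$. The norms of its kernel sum to $O(\sum_{t=1}^{\ell}t^{q_i-1})=O(\ell^{q_i})$. Young's inequality gives $\|\bar x\|\lesssim\ell^{q_i}\|Dx\|$, and (5) becomes $J(m_i)\lesssim\ell^{2q_i}J_0(m_i)$.

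By the Courant–Fischer theorem, $s_{ij}\gtrsim\ell^{-2q_i}$ whenever $j>n(T/\ell+1)$. For $2n<j\le d_i$, this condition holds with $\ell=\lceil2nT/j\rceil\le3nT/j$. Hence $s_{ij}\gtrsim(j/T)^{2q_i}$.

*Step 3 (an observability estimate):* We have $\mathrm{dist}(x(k),\mathcal U_i)\lesssim\sum_{t<n}\|C_{[i]}A^tx(k)\|$. Moreover, $A^tx(k)-x(k+t)$ is a fixed linear combination of $Dx(k),\dots,Dx(k+t-1)$. Hence every sequence satisfies

$$\sum_{k=1}^{T-n}\mathrm{dist}^2(x(k),\mathcal U_i)\lesssim\|C_{[i]}x\|^2+\|Dx\|^2,$$

and the same holds with $-i$ in place of $i$.

Let $x$ be supported in $[1,T-n]$, and let $x'$ attain $J(C_{[i]}x)$. Apply the estimate for $i$ to $x-x'$, and the estimate for $-i$ to $x'$. Since $\|\bar x(k)\|\le\mathrm{dist}(x(k)-x'(k),\mathcal U_i)+\mathrm{dist}(x'(k),\mathcal U_{-i})$, we obtain

$$\|\bar x\|^2\lesssim J(C_{[i]}x)+\|Dx\|^2.\tag{6}$$

Clearly also $J_0(C_{[i]}x)\le\|Dx\|^2$. Both inequalities extend to complex sequences by summing over real and imaginary parts.

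*Step 4 (upper bound):* Since $s_{ij}\le1$, we may assume that $q_i\ge1$. Choose $\zeta$ with $|\zeta|=1$ and a vector $\bar e$ such that

$$(\bar A_i-\zeta I)^{q_i-1}\bar e\ne0,\qquad(\bar A_i-\zeta I)^{q_i}\bar e=0 .$$

Applying the spectral projector of $A$ for $\zeta$ to any lift of $\bar e$ gives a lift $e$ with $(A-\zeta I)^ne=0$.

Let $\psi\ne0$ be a smooth function supported in $[1/3,2/3]$. Define $f(k)=\zeta^k\psi(k/\ell)$, $\nabla f(k)=f(k+1)-\zeta f(k)$, and

$$x(k)=\sum_{t=0}^{n-1}(\nabla^{n-1-t}f)(k)\,(A-\zeta I)^te .$$

The sum in $Dx$ telescopes, and $Dx=(\nabla^nf)\,e$. In the Jordan chain of $\bar e$, the coordinate of $\bar x$ along $(\bar A_i-\zeta I)^{q_i-1}\bar e$ is $\nabla^{n-q_i}f$. By Riemann sums, $\|\nabla^tf\|^2\sim\ell^{1-2t}\int|\psi^{(t)}|^2$ as $\ell\to\infty$, and these integrals are positive. So, for $\ell$ at least some constant $\ell_0$, both $x$ and $Dx$ are supported in $[1,\ell-n]$, and

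$$\|Dx\|\lesssim\ell^{-q_i}\|\bar x\|,\qquad\bar x\ne0.\tag{7}$$

The first $\lfloor T/\ell\rfloor$ translates of $x$ by $0,\ell,2\ell,\dots$ have disjoint supports, as do their images under $D$. Hence (7) holds for every nonzero element of their span. After enlarging $\ell_0$, (6) gives $\|\bar x\|^2\lesssim J(C_{[i]}x)$ on this span. Therefore $x\mapsto L_iC_{[i]}x$ is injective on it, and

$$J_0(C_{[i]}x)\lesssim\ell^{-2q_i}J(C_{[i]}x).$$

By the Courant–Fischer theorem, $s_{ij}\lesssim\ell^{-2q_i}$ for $j\le T/\ell$. Take $\ell=\lfloor T/j\rfloor$ if this is at least $\ell_0$. Otherwise $j\gtrsim T$, and the bound $s_{ij}\le1$ suffices. $\blacksquare$

### Proof of Theorem 4.2

We have $p\asymp T$ and $r_iT-n\le d_i\le r_iT$. If $b\ge T$, the choice $k=d_i$ gives $\Psi_i(b)\lesssim\sqrt T$. If $q_i=0$, the choice $k=\min\{2n,d_i\}$ and Lemma 4.1 give the same bound.

Now let $q_i\ge1$ and $b\le T$. Put $k_*=T(b/T)^{1/(4q_i+1)}$, so that $T^{4/5}\le k_*\le T$ and

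$$T^{2q_i}k_*^{1/2-2q_i}=\frac{k_*}{\sqrt b}=\sqrt T\,(T/b)^{\frac12-\frac1{4q_i+1}} .$$

By Lemma 4.1, the choice $k=\min\{d_i,\lceil k_*\rceil+2n\}$ gives $\Psi_i(b)\lesssim k_*/\sqrt b$.

Conversely, if $k\ge k_*/4$, then $k/\sqrt b\gtrsim k_*/\sqrt b$. If $k<k_*/4$ and $T$ is large, the indices $k_*/4<j\le k_*/2$ give

$$\Omega_i(k)\gtrsim\sqrt{k_*}\,(T/k_*)^{2q_i}=k_*/\sqrt b .$$

Thus $\Psi_i(b)\asymp k_*/\sqrt b$ for large $T$. Bounded values of $T$ are covered by the term $\sqrt p$. The exponent increases with $q_i$, so the result follows from Theorem 3.2 and (1). $\blacksquare$

### Proof of Theorem 4.3

*Step 1 (the convex program):* The function $S$ is continuous, and $\sigma I\preceq S\preceq\sigma^{-1}I$ for some $\sigma>0$. Problem (2) is strictly feasible. Its objective $\|S^{1/2}HS^{1/2}\|_F^2$ is strictly convex and coercive. So it has a unique minimizer $H(\omega)$, and both $h$ and $H$ are bounded.

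If $t^{-1}S\preceq S'\preceq tS$, then $tH$ is feasible for $S'$, with value at most $t^4h$. Hence $h$ is continuous. Since $S^{1/2}HS^{1/2}\succeq I$, we have $h\ge r$, with equality exactly when $S^{-1}$ is block diagonal. This proves (iii).

By the Karush–Kuhn–Tucker conditions, there is a multiplier $E(\omega)\succeq0$ such that $E$ and $SHS$ have the same diagonal blocks and $\mathrm{tr}[E(H-S^{-1})]=0$. Consequently

$$\mathrm{tr}(ES^{-1})=\mathrm{tr}(EH)=\mathrm{tr}(SHSH)=h,\tag{8}$$

and $E$ is bounded. By uniqueness, $H(-\omega)=\overline{H(\omega)}$. By averaging multipliers, we can also assume that $E(-\omega)=\overline{E(\omega)}$.

*Step 2 (periodic noise):* No eigenvalue of $A$ is a root of unity. So, for each noise realization, exactly one initial state makes the unattacked trajectory satisfy $x(T)=x(0)$. Let $\nu^\circ$ be the resulting stacked output, and let $\mathbf S$ be its covariance. The discrete Fourier transform in time turns $\mathbf S$ into a direct sum of the matrices $S(2\pi k/T)$.

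Since $\nu^\circ-\nu\in\mathrm{Im}\,\mathcal O$, we have $L\mathbf SL^\top=I$. Thus $\mathbf S^{1/2}L^\top L\mathbf S^{1/2}$ is an orthogonal projection of rank $p$, and

$$\mathbf S^{-1}-L^\top L\succeq0\quad\text{has rank at most }n.\tag{9}$$

Let $\mathbf H$ and $\mathbf E$ be the real matrices whose Fourier blocks are $H(2\pi k/T)$ and $E(2\pi k/T)$. Their norms are bounded in $T$. With respect to the subsystems, $\mathbf H=\mathrm{blkdiag}(\mathbf H_1,\dots,\mathbf H_N)$, and $\mathbf E-\mathbf{SHS}$ has zero diagonal blocks. Put

$$\varsigma^2=2\,\mathrm{tr}[(\mathbf{HS})^2]=2\sum_{k=0}^{T-1}h(2\pi k/T).$$

By (1) and the continuity of $h$, we have $z\varsigma\sim\rho\,\lambda_c^*(T)$.

*Step 3 (proof of (i)):* Subsystem $i$ computes

$$\Gamma_i=\min_{\xi\in\mathbb R^n}(Y_i-\mathcal O_i\xi)^\top\mathbf H_i(Y_i-\mathcal O_i\xi).$$

Then $\sum_i\Gamma_i=Y^\top\tilde{\mathbf H}Y$, where $0\preceq\tilde{\mathbf H}\preceq\mathbf H$ and $\mathrm{rank}(\mathbf H-\tilde{\mathbf H})\le Nn$. The matrix $\tilde{\mathbf H}$ annihilates $\mathcal X=\mathrm{Im}\,\mathrm{blkdiag}(\mathcal O_1,\dots,\mathcal O_N)$, which contains $\mathrm{Im}\,\mathcal O$. Therefore

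$$\sum_i\Gamma_i=\nu^{\circ\top}\tilde{\mathbf H}\nu^\circ+2m^\top\tilde{\mathbf H}\nu^\circ+\theta,\qquad\theta=m^\top\tilde{\mathbf H}m .$$

The first term is a sum of independent chi-squared variables with bounded weights, and its variance is $\varsigma^2+O(1)$. After centering and division by $\varsigma$, it converges in law to $\mathcal N(0,1)$. The second term has mean zero and variance $O(\theta)$.

Let $G_i$ be $\Gamma_i$ minus its attack-free mean, divided by $\varsigma$. Without an attack, $G_i$ has bounded variance. Fix a finite grid of mesh at most $\epsilon/N$ with endpoints $\pm\ell$. Subsystem $i$ sends the least grid point $\hat G_i\ge G_i$, or $+\infty$ if there is none. Raise an alarm if

$$\sum_i\hat G_i>\Phi^{-1}(1-\alpha)+2\epsilon .$$

The limiting false alarm probability is at most $\Phi(\Phi^{-1}(\alpha)-\epsilon)+O(\ell^{-2})$. For large $\ell$, this is below $\alpha-\eta$ for some $\eta\in(0,1-\delta)$.

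Uniformly over attacks with $\theta\ge(z+4\epsilon)\varsigma$, we have $2m^\top\tilde{\mathbf H}\nu^\circ+\theta\ge(z+3\epsilon)\varsigma$ with probability tending to one. For these attacks, the limiting detection probability is at least $\Phi(\Phi^{-1}(\delta)+\epsilon)>\delta$.

Let $\Pi$ project onto $L\mathcal X$, which has dimension at most $Nn$. Since $\mathbf H\succeq\mathbf S^{-1}\succeq L^\top L$,

$$\theta\ge\min_{o\in\mathcal X}\|L(m-o)\|^2=\|(I-\Pi)\mu\|^2 .$$

If $\Pi\ne0$, also raise an alarm when the test of Lemma 3.1 does, using $b_1$ bits. That test detects all attacks for which $\|\Pi\mu\|^2$ exceeds a constant. For large $T$, the combined detector has sensitivity $(z+4\epsilon)\varsigma+O(1)$, and its number of bits does not depend on $T$. Since $\epsilon$ is arbitrary, (i) follows.

*Step 4 (proof of (ii)):* Let $0<z'<z''<z$. Suppose that, for infinitely many $T$, some $b_T$-bit detector has sensitivity $z'\varsigma$. Put $\epsilon=2z''/\varsigma$ and

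$$K_1=\mathbf S+\epsilon\mathbf E,\qquad K_2=\mathbf S+\epsilon\,\mathbf{SHS}.$$

Let $\mu\sim\mathcal N(0,\epsilon L\mathbf EL^\top)$. By (8) and (9), $\|\mu\|^2$ has mean $z''\varsigma+o(1)$. Its variance is $O(\epsilon^2T)=O(1)$, so $\Pr[\|\mu\|^2<z'\varsigma]\to0$. By Lemma A.1, we can choose $t=t_T$ such that

$$\pi_t(\mathbf S)\le\alpha+o(1),\qquad\pi_t(K_1)\ge\delta-o(1).$$

Let $\Delta=\mathbf E-\mathbf{SHS}$. Let $R_i$ be the matrix that embeds the coordinates of subsystem $i$ in $\mathbb R^{rT}$. Let $R_i'$ be $\Delta R_i$ with the rows of subsystems $1,\dots,i$ set to zero. Because $\Delta$ has zero diagonal blocks,

$$K_1-K_2=\epsilon\sum_{i<N}(R_iR_i'^\top+R_i'R_i^\top).$$

Add these terms to $K_2$ one at a time. They have norm $O(\epsilon)$, so for large $T$ every intermediate matrix is at least $\sigma I/2$. For a small constant $c$, Lemma A.2 applies to each addition with $F=cR_i$, $F'=cR_i'$, and $\varrho=\epsilon/c^2$. Hence

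$$|\pi_t(K_1)-\pi_t(K_2)|\lesssim\sqrt{b_T/T}\to0 .$$

Finally, $\pi_t(\mathbf S)$ and $\pi_t(K_2)$ are the size and power of a randomized test of $\mathcal N(0,\mathbf S)$ against $\mathcal N(0,K_2)$. In suitable coordinates $g_j$, these laws are $\mathcal N(0,I)$ and $\mathcal N(0,I+\mathrm{diag}(a_j))$, where $a_j>0$, $\max_ja_j\to0$, and $\sum_ja_j^2=2z''^2$. The likelihood ratio test thresholds

$$\sum_j\frac{a_j}{1+a_j}(g_j^2-1).$$

By Lyapunov's theorem, this statistic converges to $\mathcal N(0,4z''^2)$ under the first law and to $\mathcal N(2z''^2,4z''^2)$ under the second. The Neyman–Pearson lemma gives

$$\limsup\pi_t(K_2)\le\Phi(\Phi^{-1}(\alpha)+z'')<\delta,$$

which is a contradiction. Letting $z'\uparrow z$ proves (ii). $\blacksquare$

### Auxiliary results

**Lemma A.1** ***(Elimination of the initial state)*** Suppose that a detector has sensitivity $\lambda$, and let $K\succeq0$.

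(i) If $LKL^\top=I$, then $\limsup_{t\to\infty}\pi_t(K)\le\alpha$.

(ii) If $E\succeq0$ and $\mu\sim\mathcal N(0,E)$, then

$$\liminf_{t\to\infty}\pi_t(K)\ge\delta-\Pr[\|\mu\|^2<\lambda]-\mathrm{TV}(LKL^\top,I+E).$$

*Proof:* Write the data as $X+t\mathcal O\xi$, where $X\sim\mathcal N(0,K)$ and $\xi\sim\mathcal N(0,I_n)$ are independent. Since $\ker L=\mathrm{Im}\,\mathcal O$, we have $X=L^+LX+\mathcal O\xi'$ with $\xi'$ linear in $X$. Replacing $X$ by $L^+LX$ amounts to shifting $\xi$ by $-\xi'/t$. By conditioning on $X$ and using dominated convergence, this changes the alarm probability by $o(1)$ as $t\to\infty$.

After the replacement, the alarm probability is the mean of a $[0,1]$-valued function of $LX$, and this function does not depend on $K$. Therefore

$$\limsup_{t\to\infty}|\pi_t(K)-\pi_t(K')|\le\mathrm{TV}(LKL^\top,LK'L^\top).$$

The matrix $K'=\Sigma$ describes the true system with $x(0)=t\xi$ and no attack, so $\pi_t(K')\le\alpha$. The matrix $K'=\Sigma+L^+E(L^+)^\top$ describes it with $m=L^+\mu$, so $\pi_t(K')\ge\delta\Pr[\|\mu\|^2\ge\lambda]$. These two choices give (i) and (ii). $\blacksquare$

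**Lemma A.2** ***(Changes in cross-covariance)*** Let $F$ be supported on the rows of one subsystem and $F'$ on the other rows, with the same number of columns. If $K\succeq FF^\top+F'F'^\top$ and $0\le\varrho<1$, then every $b$-bit detector satisfies, for all $t$,

$$\big|\pi_t\big(K+\varrho(FF'^\top+F'F^\top)\big)-\pi_t(K)\big|\le\varrho\sqrt b .$$

*Proof:* We use the following result [11, Eq. (10), Theorems 4 and 5]. Two parties hold vectors $X$ and $X'$ whose coordinate pairs are independent standard Gaussian pairs with correlation $\varrho$. Let $P^\varrho$ be the law of the transcript of an interactive protocol with at most $b$ bits. Then the Kullback–Leibler divergence of $P^\varrho$ from $P^0$ is at most $\varrho^2b$ bits. By Pinsker's inequality, their total variation distance is at most $\varrho\sqrt b$.

Let $Y=FX+F'X'+W$, where $W$ is an independent zero-mean Gaussian vector with covariance $K-FF^\top-F'F'^\top+t^2\mathcal O\mathcal O^\top$. The correlations $\varrho$ and $0$ produce the two laws in the statement. Given $W$ and the seed, the detector is a two-party protocol with inputs $X$ and $X'$. Apply the bound above and average over $W$ and the seed. $\blacksquare$

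**Lemma A.3** ***(Standard Gaussian estimates)***

(i) If $\Delta$ is symmetric and $\Delta\succeq-I/2$, then $\mathrm{TV}(I+\Delta,I)\le\|\Delta\|_F/2$.

(ii) If $\mu\sim\mathcal N(0,E)$ with $E\ne0$, and $\lambda>0$, then $\Pr[\|\mu\|^2<\lambda]\le\sqrt{e\lambda/\mathrm{tr}\,E}$.

*Proof:* (i) If $a_j$ are the eigenvalues of $\Delta$, the divergence in nats is $\frac12\sum_j(a_j-\ln(1+a_j))\le\frac12\sum_ja_j^2$. Apply Pinsker's inequality.

(ii) Markov's inequality for $\exp(-\|\mu\|^2/(2\lambda))$ bounds the probability by $\sqrt e\,\det(I+E/\lambda)^{-1/2}$. The claim follows from $\det(I+E/\lambda)\ge\mathrm{tr}\,E/\lambda$. $\blacksquare$
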